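\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=3.175cm,vmargin=3.175cm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SW}{\mathrm{SW}}

\title{The Price of Voluntary Restructuring: Strategyproof Reallocation of Many Assets among Dispersed Owners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much welfare can a restructuring achieve if it must be voluntary, self-financing and immune to misreporting? We study $d$ divisible assets whose owners have quasi-linear utilities and arbitrary monotone concave valuations, complementarities included. The designer has no prior. Strategyproofness and individual rationality are required in expectation over the mechanism's own lottery, and the budget must balance exactly. If nobody owns more than $1/k$ of any asset, where $k\ge4$, we prove that the best worst-case ratio of first-best to achieved welfare is $d^{\Theta(1/k)}\ln(2d)$ up to constant factors, with no dependence on the number of agents. A logarithmic guarantee is therefore possible exactly when $k=\Omega(\log d)$. When $d$ and $k/\ln d$ both tend to infinity, the ratio is $(1+o(1))\ln d$, and it is attained by a mechanism that is strategyproof and individually rational for every realization of its lottery. Our lower bounds hold even for Bayesian mechanisms that know the prior.
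\end{abstract}

\noindent\textbf{Keywords:} mechanism design, ownership restructuring, partnership dissolution, exchange economies, holdout, cost sharing

\noindent\textbf{JEL Classification:} D44, D47, D82

\section{Introduction}

Consider a private company whose shareholders want to reorganize it. The company has several product lines, patents and subsidiaries, and the stakes in them may differ because they were financed in different rounds. One shareholder would like to take over a single product line. Another needs three patents together and has no use for two of them. A third values the business only as a going concern. No market prices are available, nobody can be forced to sell, and no outsider will subsidize the deal.

For one asset and linear valuations this problem has good solutions. The Multi-BMBY mechanism of \citet{dkm} lets a threshold bidder set the price and gives her no gain from trading at it. It is strategyproof, individually rational and budget balanced, and its authors ask for mechanisms of this kind under non-linear utilities. \citet{bd} show that, for one asset, a constant fraction of the optimal welfare can be obtained even with concave valuations, provided that nobody owns more than a third. These results suggest that dispersed ownership is enough to make voluntary restructuring work well.

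With several assets, two obstacles arise. The first is \emph{free riding}. Buyers who want different assets must jointly compensate owners who value the assets together, and each buyer prefers that the others pay. The second is \emph{holdout}. A buyer who needs many assets must find a willing seller of every one of them, so many owners can pose as indispensable. We determine how much these obstacles cost.

\subsection{Our contribution}

Suppose that there are $d$ assets, valuations are monotone and concave, and nobody owns more than $1/k$ of any asset. Let $R(d,k)$ be the best worst-case ratio of first-best to achieved welfare among prior-free mechanisms that are exactly budget balanced, and are strategyproof and individually rational in expectation. Our main result (Theorem~\ref{thm:main}) is that for all $d\ge1$ and $k\ge4$,
\[
c_1\,d^{1/(2k)}\ln(2d)\;\le\;R(d,k)\;\le\;c_2\,d^{4/(k-3)}\ln(2d),
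\]
with absolute constants $c_1,c_2>0$. Moreover, $R(d,k)=(1+o(1))\ln d$ when $d\to\infty$ and $k/\ln d\to\infty$.

The two factors correspond to the two obstacles. Holdout costs $d^{\Theta(1/k)}$. This is polynomial in $d$ for any fixed cap on ownership, and becomes a constant once $k$ is of order $\log d$. Free riding costs $\ln d$, and dispersion does not remove it: the loss occurs in a partnership with arbitrarily many owners and equal shares. For the shareholders of one firm, who hold all its assets in the same proportions, the ratio $(1+o(1))\ln d$ is attained as soon as $d$ and $k$ tend to infinity, at any relative speed.

To our knowledge these are the first prior-free worst-case welfare guarantees for exchange with several goods and unrestricted concave valuations. The lower bounds also respond to the call of \citet{bd} for impossibility results on budget-balanced reallocation.

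The main difficulty is that the scale of trade must adapt to the buyers' demand, or else the guarantee deteriorates with the number of buyers. But a seller with a concave valuation cares about that scale and may try to move it. We resolve this with a market in which each seller ends up choosing from an interval that she cannot affect. When $k$ is large, the prices in this market can be learned from a sample of owners. When $k$ is small, a sample may contain no owner of some assets. We then add a clock auction, and use a coin toss to keep the sellers' incentives in the two markets separate.

\section{Related Literature}

\citet{ms} show that efficient bilateral trade cannot be both voluntary and self-financing. \citet{cgk} show that a partnership in one asset, with linear and i.i.d.\ values, can be dissolved efficiently when the shares are close to equal. \citet{fs} study Bayesian partnerships with several assets. The dominant-strategy mechanisms of \citet{dkm} and \citet{lm} concern one asset and constant marginal values.

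The closest work is \citet{bd}. Besides their prior-free result for one divisible good, which allows a budget surplus, they treat exchanges of indivisible goods with subadditive valuations. There the designer must know the median value of each agent's endowment, and the ratio is logarithmic in the size of the largest endowment. We follow them in assigning buying and selling roles at random and in using an affine maximizer to cover the sellers' compensation. The guarantees of \citet{cb} and \citet{bergemann} for multidimensional two-sided markets also use priors. The mechanism of \citet{sha} is prior-free and asymptotically efficient in thick markets, but assumes gross substitutes and sellers of a single kind of good.

On the buyers' side we use the potential mechanism of \citet{do}, which is based on the potential of \citet{hm}. Its general loss bound is logarithmic in the number of agents. For our cost functions we obtain a bound that is logarithmic in the number of assets. Our other tools are random sampling \citep{goldberg}, multiplicative weights \citep{freund,devanur}, exponential prices \citep{bgn}, clock auctions \citep{milgrom}, and rationing of single-peaked traders in the spirit of \citet{sprumont}.

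Free riding and holdout are classical; see \citet{mp} and \citet{kw}. Our free-riding example adapts the equal-revenue construction that \citet{dmrs} use for cost sharing. Our holdout example is related to lower bounds on payments in vertex cover auctions \citep{ksm}.

\section{The Model}

There are agents $I=\{1,\dots,n\}$ and $d$ divisible assets in unit supply. Agent $i$ has a publicly known portfolio $e_i\in\mathbb{R}^d_+$, possibly zero, and $\sum_ie_i=\one$. For an integer $k$, the ownership structure is \emph{$k$-dispersed} if $e_{ij}\le1/k$ for all $i,j$. This implies $n\ge k$. Assets $j,j'$ have the same \emph{cap table} if $e_{ij}=e_{ij'}$ for all $i$. Let $d_0\le d$ be the number of distinct cap tables. The shareholders of a single firm have $d_0=1$.

Agent $i$ has a private valuation $v_i:\mathbb{R}^d_+\to\mathbb{R}_+$ that is continuous, nondecreasing and concave, with $v_i(0)=0$. Her utility from a bundle $s_i$ and a payment $p_i$ is $v_i(s_i)-p_i$. Write $w_i=v_i(e_i)$ and $W=\sum_iw_i$. Fix a welfare-maximizing allocation $(o_i)_{i\in I}$. For $B\subseteq I$ let $\OPT_B=\sum_{i\in B}v_i(o_i)$, and let $\OPT=\OPT_I$.

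A mechanism maps reported valuations to a lottery over bundles and payments. Let $\SW=\E\sum_iv_i(s_i)$ be its welfare under truthful reports. In descriptions of mechanisms, $v_i$ and $w_i$ refer to the reports.

\subsection{Definitions}

\begin{definition}
A mechanism is \emph{admissible} if it has the following three properties.
\begin{enumerate}
\item \emph{Strategyproofness:} whatever the others report, truth-telling maximizes each agent's expected utility.
\item \emph{Individual rationality:} a truthful agent $i$ has expected utility at least $w_i$.
\item \emph{Budget balance:} $\sum_is_i=\one$ and $\sum_ip_i=0$ in every realization.
\end{enumerate}
It is \emph{universally admissible} if the first two properties hold for every realization of its random choices.
\end{definition}

Admissibility is the combination of these three requirements used by \citet{dkm}. Summing the participation constraints shows that every admissible mechanism satisfies
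\begin{equation}\label{eq:W}
\SW\ge W.
\end{equation}

\begin{definition}
A mechanism has \emph{ratio} at most $r$ if $\OPT\le r\cdot\SW$ at every valuation profile. We let $R(d,k)$ be the infimum of the numbers $r$ such that every $k$-dispersed structure with $d$ assets, and any number of agents, has an admissible mechanism with ratio at most $r$.
\end{definition}

Our mechanisms share two components. The first allocates additional bundles $x=(x_i)_{i\in B}$, with $x_i\in\mathbb{R}^d_+$, to a set $B$ of buyers. The \emph{load} of $x$ is $\|x\|=\max_j\sum_{i\in B}x_{ij}$. For $u\in[0,1]$, let $x^{(u)}$ be obtained by keeping each $x_i$ independently with probability $u$, and replacing it by zero otherwise.

\begin{definition}
Let $C$ be nondecreasing and left-continuous with $C(0)=0$, and set
\[
\Phi(x)=\int_0^1\E\,C\big(\|x^{(u)}\|\big)\,\frac{du}{u}.
\]
The \emph{buyers' auction} with cost $C$ and cap $\bar\lambda$ maximizes $\sum_{i\in B}v_i(e_i+x_i)-\Phi(x)$ subject to $\|x\|\le\bar\lambda$, and selects a maximizer $x$ of least load. Buyer $i$ pays
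\[
p_i=\max_{\|x'\|\le\bar\lambda,\ x'_i=0}\Big[\sum_{l\in B\setminus\{i\}}v_l(e_l+x'_l)-\Phi(x')\Big]-\Big[\sum_{l\in B\setminus\{i\}}v_l(e_l+x_l)-\Phi(x)\Big].
\]
\end{definition}

The function $\Phi$ is a finite nonnegative combination of the costs of subsets of buyers. It is therefore lower semicontinuous, so the required maximizers exist. It is convex when $C$ is linear.

In the second component, sellers give up proportional slices of their portfolios.

\begin{definition}
The \emph{spot market} takes disjoint sets $B$ and $T$ of buyers and sellers, prices $\pi_i\ge0$ for $i\in T$, a rate $\kappa\ge0$ and a limit $\lambda_0>0$. Let $\bar y_i$ be the largest maximizer of $v_i((1-y)e_i)+\pi_iy$ over $y\in[0,1]$. A pair $(\lambda,y)$ is \emph{supported} if
\[
0\le\lambda\le\lambda_0,\qquad 0\le y_i\le\bar y_i\ \ (i\in T),\qquad \sum_{i\in T}y_ie_i\ge\lambda\one,\qquad \sum_{i\in T}\pi_iy_i\le\kappa\lambda .
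\]
The \emph{capacity} $\bar\lambda$ is the largest $\lambda$ in a supported pair. The market runs the buyers' auction with cost $C(z)=\kappa z$ and cap $\bar\lambda$, and sets $\lambda=\|x\|$. It chooses the vector $y$ of least Euclidean norm for which $(\lambda,y)$ is supported. Seller $i$ gives up $y_ie_i$ and receives $\pi_iy_i$.
\end{definition}

The supported pairs form a compact convex set containing zero, so $y$ is well defined.

Both mechanisms begin by drawing a uniformly random \emph{claimant} $i_0$. Her report is ignored. She keeps her portfolio and receives all leftover assets and money. Some other agents are drawn as \emph{informers}. Their reports set prices, and they neither trade nor pay.

\begin{definition}\label{def:sampling}
The \emph{Sampling Mechanism} has a parameter $\delta\in(0,1/20]$. Put $\rho=\delta^2$. Let $\mathcal J$ contain one asset for each cap table, and let $\Delta$ be the set of probability vectors on $\mathcal J$. Set $\hat w_{i_0}=0$, and $\hat w_i=w_i$ for $i\ne i_0$.
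\begin{enumerate}
\item Put each agent in $S$ independently with probability $\rho$. Set $\theta=(1+4\delta)\rho^{-1}\sum_{i\in S}\hat w_i$. For $q\in\Delta$, let $A(q)=\{i\in I:\hat w_i\le\theta\,q\cdot e_i\}$.
\item Draw $M=\lceil\rho n\rceil$ agents $i_1,\dots,i_M$ uniformly and independently. For $t=1,\dots,M$, define $q_t\in\Delta$ by $q_{tj}\propto\exp(-\delta k\sum_{t'<t}g_{t'j})$. Set $g_t=e_{i_t}$ if $i_t\in A(q_t)$, and $g_t=0$ otherwise.
\item Let $I_0=S\cup\{i_0,i_1,\dots,i_M\}$. Its members other than $i_0$ are informers. Each agent outside $I_0$ independently becomes a seller with probability $\rho$, and a buyer otherwise. Seller $i$ is assigned an independent uniform index $\tau(i)\in\{1,\dots,M\}$.
\item Run the spot market with
\[
\pi_i=\frac{\theta\,q_{\tau(i)}\cdot e_i}{1-\delta},\qquad \kappa=\frac{(1+\delta)\theta}{(1-\delta)(1-8\delta)},\qquad \lambda_0=\frac{\delta^4}{2}.
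\]
\end{enumerate}
\end{definition}

For the second mechanism, let $k\ge4$ and put
\[
b=(8de^{3k})^{4/(3(k-3))},\qquad \gamma=1/16.
\]
For $Q\subseteq I$, write $e_j(Q)=\sum_{i\in Q}e_{ij}$, and define
\[
\Psi(Q)=\sum_jb^{\,ke_j(Q)},\qquad q_j(Q)=b^{\,ke_j(Q)}/\Psi(Q).
\]
Thus $q(Q)$ puts more weight on assets that are held largely by $Q$.

\begin{definition}
The \emph{Clock Mechanism} proceeds as follows.
\begin{enumerate}
\item Each agent other than $i_0$ independently becomes a buyer with probability $1/b$. Each remaining agent independently becomes an informer with probability $1/b$, and a seller otherwise. Call these sets $B$, $S$ and $T$, and set $\theta=2b^2\sum_{i\in S}w_i$.
\item Start from $Q=I\setminus T$. In each round, offer the sellers outside $Q$, in order of index, the amount $\theta\,q(Q)\cdot e_i$ for their whole portfolio. The first seller whose $w_i$ exceeds her offer joins $Q$, and a new round begins. Stop after a round with no refusal. Let $A=I\setminus Q$, and let $P_i$ be the lowest offer made to $i\in A$. The clock \emph{succeeds} if $\sum_{i\in A}e_i\ge\gamma\one$.
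\item Compute the capacity $\bar\lambda$ and the pair $(\lambda,y)$ of the spot market with
\[
\pi_i=2\theta\sum_je_{ij},\qquad\kappa=2\theta d/\gamma,\qquad\lambda_0=\gamma/(2d).
\]
Discard the buyers' bundles and payments from this computation.
\item Run the buyers' auction with $C(z)=\kappa z$ for $z\le\lambda_0$ and $C(z)=2\theta$ for $z>\lambda_0$. The cap is $\gamma$ if the clock succeeded, and $\bar\lambda$ otherwise. Let $(x,p)$ be the result. Call $x$ \emph{large} if $\|x\|>\lambda_0$, and \emph{small} otherwise.
\item Toss a fair coin. On heads, if $x$ is large, the agents in $A$ give up their portfolios and the buyers receive $x$; if $x$ is small, no assets move. On tails, each seller gives up $y_ie_i$, and the buyers receive $x$ if it is small.
\item Regardless of the coin, buyer $i$ pays $p_i/2$ and seller $i$ receives $\pi_iy_i/2$. If $x$ is large, each $i\in A$ also receives $P_i/2$.
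\end{enumerate}
\end{definition}

\section{Analysis and Results}

We first show that the mechanisms are admissible, and then bound their welfare. The first lemma is the cost recovery property of \citet{do}. We include its short proof.

\begin{lemma}\label{lem:buyers}
For a fixed cost and cap, the buyers' auction is strategyproof and individually rational, and it collects at least $C(\|x\|)$.
\end{lemma}

\begin{proof}
Buyer $i$'s utility is the objective, evaluated with her true valuation, minus a maximum that does not depend on her report. Truth-telling maximizes it. Comparing with the allocation that attains that maximum shows that her utility is at least $w_i$.

Let $x_{-i}$ be $x$ with $x_i$ replaced by zero. Taking $x'=x_{-i}$ gives $p_i\ge\Phi(x)-\Phi(x_{-i})$. Let $D_i(u)$ be the expectation of $C(\|x^{(u)}\|)$ given that $i$ is kept, minus its expectation given that she is dropped. Then $\Phi(x)-\Phi(x_{-i})=\int_0^1D_i(u)\,du$, and $\sum_iD_i(u)$ is the derivative of the polynomial $u\mapsto\E\,C(\|x^{(u)}\|)$. Hence $\sum_ip_i\ge C(\|x\|)-C(0)$.
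\end{proof}

A seller's report affects the capacity, and through it the buyers' allocation. The next lemma shows that she cannot exploit this.

\begin{lemma}\label{lem:spot}
For fixed inputs, the spot market is strategyproof and individually rational, and has no deficit in money or in any asset. Moreover, if $w_i\le(1-\sigma)\pi_i$ for some $\sigma\in[0,1)$, then $\bar y_i\ge\sigma$.
\end{lemma}

\begin{proof}
The capacity does not depend on the buyers' reports, so Lemma~\ref{lem:buyers} applies to them. They take at most $\lambda$ of each asset and pay at least $\kappa\lambda$. Since $(\lambda,y)$ is supported, there is no deficit.

Let $g(z)$ be the optimal value of the buyers' objective under cap $z\in[0,\lambda_0]$, and let $\lambda^*$ be the least maximizer of $g$. It depends only on the buyers' reports. The function $g$ is concave and nondecreasing, so it is strictly increasing up to $\lambda^*$ and constant afterwards. Therefore $\lambda=\min\{\lambda^*,\bar\lambda\}$. In other words, $(\lambda,y)$ is the unique solution of the following problem: among supported pairs with $\lambda\le\lambda^*$, first maximize $\lambda$ and then minimize the norm of $y$.

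Fix a seller $i$ and all other reports. Let $(\lambda^\circ,y^\circ)$ be the solution when $\bar y_i=1$. We claim that in general
\[
y_i=\min\{\bar y_i,y_i^\circ\}.
\]
If $\bar y_i\ge y_i^\circ$, then $(\lambda^\circ,y^\circ)$ remains feasible and hence optimal. Suppose that $\bar y_i<y_i^\circ$ and that the solution has $y_i<\bar y_i$. A short step towards $(\lambda^\circ,y^\circ)$ is then feasible. It either increases $\lambda$, or keeps $\lambda$ fixed and decreases the norm of $y$. This contradiction proves the claim.

Seller $i$ thus selects a point of $[0,y_i^\circ]$, an interval that she cannot affect. Her utility is concave in $y_i$ and peaks at her true $\bar y_i$, so truth-telling selects her best point. The point zero gives her $w_i$.

Finally, $f(y)=v_i((1-y)e_i)$ is concave, with $f(1)=0$ and $f(\sigma)\le w_i$. Its slopes on $[0,\sigma]$ are at least $-w_i/(1-\sigma)\ge-\pi_i$. Hence $f(y)+\pi_iy$ is nondecreasing on $[0,\sigma]$, and $\bar y_i\ge\sigma$.
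\end{proof}

\begin{lemma}\label{lem:adm}
The Sampling Mechanism is universally admissible, and the Clock Mechanism is admissible.
\end{lemma}

\begin{proof}
In both mechanisms, roles do not depend on reports, and neither an informer nor the claimant can affect her own outcome. The inputs of the spot market depend only on the informers' reports and the random draws. For the Sampling Mechanism the result now follows from Lemma~\ref{lem:spot}. For the Clock Mechanism, fix the roles.

\emph{Feasibility and budget.} Suppose that the clock succeeds. Each $i\in A$ has $w_i\le\theta\sum_je_{ij}=\pi_i/2$, so $\bar y_i\ge1/2$ by Lemma~\ref{lem:spot}. Taking the fraction $1/(2d)$ from every $i\in A$ supplies at least $\lambda_0\one$ and costs at most $\theta=\kappa\lambda_0$. Thus $\bar\lambda=\lambda_0$.

Consequently, whether or not the clock succeeds, a small $x$ is a least-load maximizer for the linear cost under cap $\bar\lambda$. So $\|x\|=\lambda$, the sales on tails cover $x$, and $\sum_ip_i\ge\kappa\lambda\ge\sum_i\pi_iy_i$.

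A large $x$ occurs only if the clock succeeds, and then the portfolios in $A$ cover it. The offers in the last round sum to at most $\theta$, so
\[
\sum_{i\in B}p_i\ge2\theta\ge\sum_{i\in T}\pi_iy_i+\sum_{i\in A}P_i .
\]
In either case the claimant receives nonnegative amounts of all assets and of money.

\emph{Buyers.} A buyer receives $x_i$ on exactly one side of the coin. Her expected gain over $w_i$ is therefore half of her gain in an auction whose cost and cap she cannot affect. Lemma~\ref{lem:buyers} applies.

\emph{Sellers.} A seller's expected gain is
\[
\tfrac12\big[v_i((1-y_i)e_i)+\pi_iy_i-w_i\big]+\tfrac12\,\one\{i\in A\text{ and $x$ is large}\}\,(P_i-w_i).
\]
By Lemma~\ref{lem:spot}, truth-telling maximizes the first term and makes it nonnegative. For the second term, fix the others' reports. All reports that keep $i$ in $A$ produce the same run of the clock, and hence the same $P_i$. If that run fails, $x$ is small. If it succeeds, the cap is $\gamma$ and $x$ does not depend on her report. She stays in $A$ exactly when her reported $w_i$ is at most $P_i$. So truth-telling also maximizes the second term and makes it nonnegative.
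\end{proof}

\subsection{Welfare Considerations}

The next lemma explains why the guarantees do not depend on the number of buyers.

\begin{lemma}\label{lem:welfare}
Let $0<\lambda\le\min\{\bar\lambda,1\}$ and $D\ge1$. Suppose that $C(z)\le\alpha\min\{1,Dz/\lambda\}$ for $z\le\lambda$. Then the buyers' auction with cap $\bar\lambda$ satisfies
\[
\sum_{i\in B}v_i(e_i+x_i)\ge\lambda\,\OPT_B-\alpha\big(1+\ln(Dd)\big).
\]
\end{lemma}

\begin{proof}
Consider $\tilde x_i=\lambda o_i$, which has load at most $\lambda$. Monotonicity and concavity give $v_i(e_i+\tilde x_i)\ge\lambda v_i(o_i)$. Bounding the maximum over assets by the sum gives $\E\|\tilde x^{(u)}\|\le ud\lambda$. Therefore
\[
\Phi(\tilde x)\le\alpha\int_0^1\min\{1,uDd\}\,\frac{du}u=\alpha\big(1+\ln(Dd)\big).
\]
The chosen $x$ has at least the objective value of $\tilde x$, and $\Phi(x)\ge0$.
\end{proof}

It remains to show that the sellers supply enough of \emph{every} asset. For the Sampling Mechanism this is the following lemma, proved in Appendix~\ref{app}.

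\begin{lemma}\label{lem:capacity}
If the structure is $k$-dispersed with $k\ge\delta^{-10}\ln(2d_0)$, then under truthful reports the spot market of the Sampling Mechanism has capacity $\lambda_0$ with probability at least $1-2\delta$.
\end{lemma}

\begin{theorem}\label{thm:sampling}
For every $\varepsilon>0$ there is a constant $K$ with the following property. Every $k$-dispersed structure with $k\ge K\ln(2d_0)$ has a universally admissible mechanism with ratio at most $(1+\varepsilon)\ln d+K$.
\end{theorem}

\begin{proof}
Use the Sampling Mechanism with $k\ge\delta^{-10}\ln(2d_0)$, and let $G$ be the event of Lemma~\ref{lem:capacity}. An agent fails to be a buyer with probability at most $3\rho+2/n\le\delta$. Hence $\E[\OPT_B\one_G]\ge(1-3\delta)\OPT$. Also,
\[
\E\kappa\le c_\delta W,\qquad\text{where}\quad c_\delta=\frac{(1+4\delta)(1+\delta)}{(1-\delta)(1-8\delta)}.
\]
On $G$, apply Lemma~\ref{lem:welfare} with $\lambda=\lambda_0$, $\alpha=\kappa\lambda_0$ and $D=1$. Since all values are nonnegative,
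\[
\SW\ge\lambda_0\big[(1-3\delta)\OPT-c_\delta(1+\ln d)W\big].
\]
By \eqref{eq:W}, the ratio is at most $\big(c_\delta(1+\ln d)+2\delta^{-4}\big)/(1-3\delta)$. Choose $\delta$ so that $c_\delta/(1-3\delta)\le1+\varepsilon$, and then choose $K$ large enough.
\end{proof}

\begin{theorem}\label{thm:clock}
For every $k$-dispersed structure with $k\ge4$, the Clock Mechanism has ratio $O\big(d^{4/(k-3)}\ln(2d)\big)$. The implied constant is absolute.
\end{theorem}

\begin{proof}
Let $W'=\sum_{i\in S\cup T}w_i$. Define $G_1$ as the event $\theta\ge bW'$, and $G_2$ as the event $\Psi(B\cup S)\le8b^2de^{2k}$. Put $G=G_1\cap G_2$.

Given $i_0$ and $B$, the sum $\sum_{i\in S}w_i$ lies in $[0,W']$ and has mean $W'/b$. It is therefore at least $W'/(2b)$ with probability at least $1/(2b)$, and in that case $G_1$ holds. Since $n\ge4$, each agent is a buyer with probability at least $3/(4b)$. Thus $\E[\OPT_B\one_{G_1}]\ge3\,\OPT/(8b^2)$.

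Convexity gives $b^{ke_{ij}}\le1+(b-1)ke_{ij}$. Given $i_0$, the other agents lie in $B\cup S$ independently, each with probability at most $2/b$. Hence
\[
\E\,\Psi(B\cup S)\le\sum_j\prod_i(1+2ke_{ij})\le de^{2k}.
\]
By Markov's inequality, $G_2$ fails with probability at most $1/(8b^2)$. It follows that
\[
\E[\OPT_B\one_G]\ge\OPT/(4b^2).
\]

We claim that the clock succeeds on $G$. Adding the claimant to $B\cup S$ multiplies $\Psi$ by at most $b$. When seller $i$ refuses an offer, we have $w_i>\theta\,q(Q)\cdot e_i$, and $\theta>0$ by $G_1$. Her refusal multiplies $\Psi$ by at most
\[
1+(b-1)k\,q(Q)\cdot e_i\le\exp(bkw_i/\theta).
\]
By $G_1$, all refusals together multiply $\Psi$ by at most $e^k$. At the end, for every asset $j$,
\[
b^{\,ke_j(Q)}\le\Psi(Q)\le8de^{3k}b^3=b^{\,k-(k-3)/4}.
\]
So $A$ holds at least $(k-3)/(4k)\ge\gamma$ of every asset, which proves the claim.

On $G$, apply Lemma~\ref{lem:welfare} with $\lambda=\gamma$, $\alpha=2\theta$ and $D=2d$. The buyers receive $x$ with probability one half, and $\E\theta\le2bW$. Therefore
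\[
2\,\SW\ge\frac{\gamma}{4b^2}\OPT-4b\big(1+\ln(2d^2)\big)W .
\]
By \eqref{eq:W}, the ratio is $O(b^3\ln(2d))$. Finally, $b^3\le8^4e^{48}d^{4/(k-3)}$.
\end{proof}

\subsection{Limits on Welfare}

For the lower bounds we draw valuations independently across agents and compare $\E\,\OPT$ with expected welfare. The proofs use only Bayesian incentive compatibility, interim individual rationality and the absence of an expected deficit. Call a mechanism with these properties \emph{Bayesian admissible}. It may depend on the prior. An admissible mechanism is Bayesian admissible for every such prior, so the bounds apply to $R(d,k)$.

We start with a group of buyers whose total value far exceeds what they can be made to pay. Let $\ell=\lceil\ln^2d\rceil$ and $m>\ell$. Draw $\nu_1,\dots,\nu_m$ independently from the distribution on $[1/m,1/\ell]$ given by
\[
\Pr[\nu_a\ge t]=\frac1{mt}\qquad(1/m\le t\le1/\ell).
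\]
It has an atom of mass $\ell/m$ at $1/\ell$, and
\[
L:=\E\sum_a\nu_a=1+\ln(m/\ell).
\]
Buyer $a$ has valuation $\beta\nu_af_a$. Here $\beta>0$ is known, and $f_a$ is a known valuation that is at most one on $[0,1]^d$. Let $z_a=f_a(s_a)$ and $z=\max_az_a$.

\begin{lemma}\label{lem:ride}
Fix $\eta,\delta\in(0,1]$. For all sufficiently large $d$, all $m\in[d^\eta,d]$ and every Bayesian admissible mechanism,
\[
\E\sum_ap_a\le\beta\big((1+\delta)\E z+1/d\big),\qquad
\E\sum_a\beta\nu_az_a\le\beta\big(2L\,\E z+1/d\big).
\]
\end{lemma}

\begin{proof}
We may take $\beta=1$. Let $\zeta(t)=\E[z_a\mid\nu_a=t]$. By the envelope formula \citep{myerson} and participation, type $t$ has interim utility at least $\int_{1/m}^t\zeta$. The density below the atom is $1/(mt^2)$, so
\[
\E p_a\le\E[\nu_a\zeta(\nu_a)]-\int_{1/m}^{1/\ell}\frac{\zeta(t)}{mt}\,dt=\frac{\zeta(1/\ell)}m=\frac1\ell\,\E\big[z_a\one\{\nu_a=1/\ell\}\big].
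\]
Thus the revenue is at most $\E[zX_1]$, where $X_1=|\{a:\nu_a=1/\ell\}|/\ell$. The buyers' value is at most $\E[zX_2]$, where $X_2=\sum_a\nu_a$.

Each $X\in\{X_1,X_2\}$ is a sum of independent variables in $[0,1/\ell]$, with mean $\mu=1$ or $\mu=L\ge1$ respectively. For large $d$, the number $h=\ell\ln(1+\delta)$ is at least one. The usual exponential moment bound then gives
\[
\E\big(X-(1+\delta)\mu\big)^+\le\E\,e^{h(X-(1+\delta)\mu)}\le e^{\ell\mu(\delta-(1+\delta)\ln(1+\delta))}\le e^{-\delta^2\ell/3}\le1/d.
\]
Since $0\le z\le1$, we obtain $\E[zX]\le(1+\delta)\mu\,\E z+1/d$.
\end{proof}

\begin{theorem}\label{thm:ride}
Let $n\ge d^2$ agents each own $1/n$ of every asset. There is a prior under which every Bayesian admissible mechanism has $\E\,\OPT\ge(1-o(1))\ln d\cdot\E\,\SW$ as $d\to\infty$, uniformly in $n$. In particular, $R(d,k)\ge(1-o(1))\ln d$ uniformly in $k$.
\end{theorem}

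\begin{proof}
Fix $\delta\in(0,1]$. Let $m=d$ of the agents be buyers as above, with $\beta=1$ and $f_a(s)$ equal to the amount of asset $a$ in $s$. Each other agent $i$ values the firm as a going concern:
\[
v_i(s_i)=(1+2\delta)\min\{1/n,\min_js_{ij}\}.
\]
These agents initially have total value at least $(1+2\delta)(1-1/d)$. They end with at most $1-z$ of some asset, and hence with total value at most $(1+2\delta)(1-z)$. Their expected compensation must therefore be at least $(1+2\delta)(\E z-1/d)$. By Lemma~\ref{lem:ride},
\[
(1+2\delta)(\E z-1/d)\le(1+\delta)\E z+1/d,
\]
so $\E z\le4/(\delta d)$. The same lemma now shows that the buyers' expected value is $o(1)$. Hence $\E\,\SW\le1+2\delta+o(1)$.

Giving asset $a$ to buyer $a$ yields $\E\,\OPT\ge L=(1-o(1))\ln d$. Since $\delta$ is arbitrary, the first claim follows. For the second, take $n=\max\{k,d^2\}$.
\end{proof}

When ownership is less dispersed, holdout multiplies this loss.

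\begin{theorem}\label{thm:hold}
For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that, for all $d\ge1$ and $k\ge2$,
\[
R(d,k)\ge c_\varepsilon\,d^{(1-\varepsilon)/k}\ln(2d).
\]
The bound holds, under a suitable structure and prior, for all Bayesian admissible mechanisms.
\end{theorem}

\begin{proof}
Put $\xi=(\ln d)/k$, and let $\xi_0\ge1$ be a sufficiently large constant depending on $\varepsilon$. If $\xi\le\xi_0$, the claim follows from Theorem~\ref{thm:ride} for large $d$, and from $\OPT\ge\SW$ for the remaining $d$. So assume $\xi>\xi_0$, which also makes $d$ large. Set
\[
m=\lfloor d^{\varepsilon/2}\rfloor,\qquad N=\lfloor ke^{(1-\varepsilon/2)\xi-1}\rfloor .
\]
Then $m\binom Nk\le m(eN/k)^k\le d$. Since $\ln d=k\xi$, a large enough $\xi_0$ also ensures that
\begin{equation}\label{eq:N}
8\,d^{(1-\varepsilon)/k}\ln d\le N\le\sqrt d\,\ln d.
\end{equation}

There are $N$ sellers and $m$ buyers, and the buyers own nothing. For each buyer $a$ and each set $F$ of $k$ sellers there is an asset $(a,F)$, owned equally by the members of $F$. Any remaining assets are worthless and are shared equally by all sellers. This structure is $k$-dispersed. The buyers are as in Lemma~\ref{lem:ride}, with $\beta=N/8$ and $f_a(s)=\min_Fs_{(a,F)}$.

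Seller $i$ has valuation $c_i(1-y_i)$, where
\[
1-y_i=\min\Big\{1,\ k\min_{(a,F):\,i\in F}s_{i,(a,F)}\Big\}.
\]
Independently across sellers, $c_i=1$ with probability $8\ln d/N$, and $c_i=0$ otherwise. Let $H=\{i:c_i=1\}$. By Chernoff's bound, $|H|\ge4\ln d$ except with probability at most $1/d$.

Seller $i\in F$ keeps at least $(1-y_i)/k$ of asset $(a,F)$. Feasibility therefore gives $\sum_{i\in F}y_i\ge kz$ for every $F$. If $|H|\ge4\ln d\ge k$, averaging over the sets $F\subseteq H$ gives
\[
\sum_{i\in H}y_i\ge|H|z\ge4z\ln d.
\]

By participation, a seller of type one must receive at least $\E[y_i\mid c_i=1]$ in expectation. A seller of type zero can imitate her, so she receives at least as much. The total expected payment to sellers is thus at least
\[
\frac N{8\ln d}\,\E\sum_{i\in H}y_i\ge\frac N2\,(\E z-1/d).
\]
By Lemma~\ref{lem:ride} with $\delta=1$, the buyers pay at most $(N/8)(2\E z+1/d)$. Hence $\E z\le5/(2d)$.

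The buyers' expected value is then at most $(N/8)(5L+1)/d$, which is at most one by \eqref{eq:N}. The sellers' expected value is at most $\E|H|=8\ln d$. On the other hand, giving each buyer $a$ all the assets $(a,F)$ yields $\E\,\OPT\ge NL/8$, and $L\ge(\varepsilon/4)\ln d$. Therefore
\[
\frac{\E\,\OPT}{\E\,\SW}\ge\frac{\varepsilon N\ln d}{32(8\ln d+1)}\ge\frac{\varepsilon N}{288},
\]
and \eqref{eq:N} completes the proof.
\end{proof}

Combining Theorems~\ref{thm:sampling}--\ref{thm:hold}, with $\varepsilon=1/2$ in the last of them, gives the main result.

\begin{theorem}\label{thm:main}
There are absolute constants $c_1,c_2>0$ such that, for all $d\ge1$ and $k\ge4$,
\[
c_1\,d^{1/(2k)}\ln(2d)\le R(d,k)\le c_2\,d^{4/(k-3)}\ln(2d).
\]
In particular, for $k=k(d)\ge4$, we have $R(d,k)=O(\log d)$ if and only if $k=\Omega(\log d)$. If $d\to\infty$ and $k/\ln d\to\infty$, then
\[
R(d,k)=(1+o(1))\ln d,
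\]
and a universally admissible mechanism attains this ratio. Over structures with a single cap table, the same asymptotic ratio is optimal whenever $d\to\infty$ and $k\to\infty$.
\end{theorem}

\section{Discussion}

For a single asset with linear values, equal ownership can remove the conflict between efficiency and voluntary participation. Theorem~\ref{thm:ride} shows that this fails for a firm with many complementary assets. There, even a designer who knows the prior may be unable to do asymptotically better than leaving the firm as it is. Theorem~\ref{thm:sampling} shows that, when ownership is sufficiently dispersed, insisting on dominant strategies and dispensing with the prior add nothing to the leading term of this worst-case loss.

The claimant is needed only for exact budget balance. Suppose instead that the firm may retain leftover money and assets, in line with the suggestion of \citet{dkm} that restructuring could raise funds. We can then omit the claimant from the Clock Mechanism, replace $k-3$ by $k-2$ in the definition of $b$, and take $\gamma=1/12$. The same proof gives the ratio $O(d^{4/(k-2)}\ln(2d))$ for all $k\ge3$.

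Several questions remain open. We have not determined the constant in the exponent of the holdout factor: our bounds place the exponent between $1/k$ and $4/(k-3)$. We give no upper bound for $k=2$, or for $k=3$ with exact budget balance. We also do not know whether the guarantee of the Clock Mechanism can be attained by a universally admissible mechanism. Finally, our aim was to identify the limits on welfare. The constants in our upper bounds are large, we make no claim about running time, and our mechanisms neither bound the final number of owners nor preserve their relative stakes. It would be interesting to learn what these last two requirements cost when there are many assets.

\appendix
\section{Welfare Analysis: Capacity in the Sampling Mechanism}\label{app}

We prove Lemma~\ref{lem:capacity}, using the notation of Definition~\ref{def:sampling}. Condition throughout on the claimant. Every asset has the same cap table as one in $\mathcal J$, so it suffices to consider $j\in\mathcal J$. For $q\in\Delta$, let $a(q)=\sum_{i\in A(q)}e_i$.

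\paragraph{Step 1: the price level is high enough.} We show that, with probability at least $1-\delta$,
\begin{equation}\label{eq:level}
q\cdot a(q)\ge\delta\qquad\text{for all }q\in\Delta.
\end{equation}
Let $h=\lceil\delta^{-5}\rceil$, so that $h/k\le\delta/2$. Let $\bar w$ be the $h$-th largest of the numbers $\hat w_i$, and put $X=\sum_i\min\{\hat w_i,\bar w\}\ge h\bar w$. The estimator $\rho^{-1}\sum_{i\in S}\min\{\hat w_i,\bar w\}$ has mean $X$ and variance at most $\bar wX/\rho\le X^2/(h\rho)$. By Chebyshev's inequality it is at least $(1-\delta)X$, except with probability $1/(h\rho\delta^2)\le\delta$. In that case
\[
\theta\ge(1+4\delta)(1-\delta)X\ge(1+2\delta)X.
\]

Now fix any $q$. The agents with $\hat w_i>\bar w$ contribute at most $h/k$ to the sum $\sum_iq\cdot e_i=1$. If $X=0$, all other agents are in $A(q)$. If $X>0$, each other agent outside $A(q)$ has $q\cdot e_i<\hat w_i/\theta$, so together they contribute at most $X/\theta\le1/(1+2\delta)$. In both cases $q\cdot a(q)\ge2\delta/(1+2\delta)-\delta/2\ge\delta$.

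\paragraph{Step 2: concentration.} Let $X_1,X_2,\dots$ be a finite sequence of random variables in $[0,1/k]$. Suppose that their means $\mu_t$, conditional on the past, always sum to at most one. For $|u|\le1$, the conditional expectation of $e^{ukX_t}$ is at most $\exp((u+u^2)k\mu_t)$. Taking $u=\pm\delta^4/2$ and applying Markov's inequality gives
\[
\Pr\Big[\Big|\sum_t(X_t-\mu_t)\Big|>\delta^4\Big]\le2e^{-k\delta^8/4}.
\]

Let $A$ be the set of sellers $i$ with $i\in A(q_{\tau(i)})$. We apply this bound to the following sums, for every $j\in\mathcal J$:
\begin{enumerate}
\item $\sum_{i\in S}e_{ij}$;
\item $\sum_te_{i_tj}$, $\sum_tg_{tj}$ and $\sum_tq_t\cdot g_t$, conditional on $S$;
\item $\sum_{i\in A}e_{ij}$ and $\sum_{i\in A}q_{\tau(i)}\cdot e_i$, conditional on the first two steps of the mechanism.
\end{enumerate}
There are at most $6d_0$ sums. Since $k\ge\delta^{-10}\ln(2d_0)$ and $\delta\le1/20$, the probability that any of them deviates by more than $\delta^4$ is at most $12d_0(2d_0)^{-1/(4\delta^2)}\le\delta$.

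From now on, assume that none does and that \eqref{eq:level} holds. This event has probability at least $1-2\delta$. In particular,
\begin{equation}\label{eq:excluded}
\sum_{i\in I_0}e_{ij}\le\frac1k+(\rho+\delta^4)+\Big(\frac Mn+\delta^4\Big)\le3\delta^2 .
\end{equation}

\paragraph{Step 3: the learned prices balance supply across assets.} For $u\in[0,1]$ we have $e^{-\delta u}\le1-\delta(1-\delta)u$. Round $t$ therefore multiplies the total weight $\sum_{j\in\mathcal J}\exp(-\delta k\sum_{t'<t}g_{t'j})$ by at most $\exp(-\delta(1-\delta)k\,q_t\cdot g_t)$. The total starts at $d_0$ and is at least each of its terms. Hence, for every $j$,
\[
\sum_tg_{tj}\ge(1-\delta)\sum_tq_t\cdot g_t-\frac{\ln d_0}{\delta k}\ge(1-\delta)\sum_tq_t\cdot g_t-\delta^4 .
\]

Put $\bar a=M^{-1}\sum_ta(q_t)$ and $\bar g=M^{-1}\sum_tq_t\cdot a(q_t)$. By \eqref{eq:level}, $\bar g\ge\delta$. The conditional mean of $g_t$ is $a(q_t)/n$, and $M/n\ge\delta^2$. Replacing the two sums by their conditional means and dividing by $M/n$ gives
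\begin{equation}\label{eq:balance}
\bar a_j\ge(1-\delta)\bar g-3\delta^2\ge(1-4\delta)\bar g .
\end{equation}

\paragraph{Step 4: a supported pair.} By \eqref{eq:excluded} and \eqref{eq:balance}, the conditional mean of $\sum_{i\in A}e_{ij}$ is at least $\rho(\bar a_j-3\delta^2)\ge\rho(1-7\delta)\bar g$. The conditional mean of $\sum_{i\in A}q_{\tau(i)}\cdot e_i$ is at most $\rho\bar g$. Since $\delta^4\le\delta\rho\bar g$, Step 2 gives
\[
\sum_{i\in A}e_{ij}\ge\rho(1-8\delta)\bar g,\qquad
\sum_{i\in A}\pi_i\le\frac{\theta\rho(1+\delta)\bar g}{1-\delta}.
\]

Each $i\in A$ has $w_i\le(1-\delta)\pi_i$, so $\bar y_i\ge\delta$ by Lemma~\ref{lem:spot}. Take $y_i=\delta$ for $i\in A$, and $y_i=0$ for the other sellers. Set
\[
\lambda_1=\delta\rho(1-8\delta)\bar g\ge\delta^4/2=\lambda_0 .
\]
The two bounds above say that $\sum_iy_ie_i\ge\lambda_1\one$ and $\sum_i\pi_iy_i\le\kappa\lambda_1$. Scaling $y$ by $\lambda_0/\lambda_1$ gives a supported pair with first coordinate $\lambda_0$. The capacity is therefore $\lambda_0$. \qed

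\end{document}
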